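# The Label Cost of Efficient Learning on Adversarially Corrupted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary attaches corrupted vertices to a graph through $b$ honest ones, and a learner must find them, up to $\gamma n$ errors, by querying labels. Bressan et al. (2026) do so in polynomial time with $\tilde O(b/\gamma)$ queries when $b\lesssim\gamma^6\kappa$, where $\kappa$ measures the vertex expansion of the honest graph. We ask what it costs to lower the exponent $6$ to $\sigma$. Under the planted dense subhypergraph conjecture, for every $\sigma\in(0,1/2)$ there are instances on which efficient learners need $n^{1-\sigma-o(1)}$ labels, although an unbounded learner needs none. We also give an algorithm that improves on $b/\gamma$ by a polynomial factor. For $\gamma=\kappa^{-a}$ with $a$ an integer, the two results match: on expanders, the optimal number of labels is $n^{1-\sigma\pm o(1)}$ for $\sigma<1/(1+a)$, and drops to $O(\log n)$ for $\sigma>1/(1+a)$.

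## 1 Introduction

Fake accounts are cheap to create, whereas links from genuine users are expensive to obtain. Bressan, Cesa-Bianchi, d'Orsi, Esposito and Lattanzi (2026) model this by an adversary who pays only for the honest vertices adjacent to its corrupted region. They recover the region efficiently from label queries, provided the budget is far below the expansion of the honest graph. The required gap is large, and it is natural to try to shrink both the gap and the number of queries.

**Our result.** We show how far efficient learners can go in both directions at once. The obstacle is purely computational: in our hard instances the graph alone determines the corrupted set to the required accuracy. Even so, a polynomial-time learner may need almost linearly many labels, and this remains true when the expansion exceeds the budget by a polynomial factor.

**Problem formulation.** Let $G=(V,E)$ have $n$ vertices, and let $I\subseteq V$ be the corrupted set. Write $V^*=V\setminus I$ and $G^*=G[V^*]$. The frontier $\partial_G(S)$ consists of the vertices outside $S$ that have a neighbor in $S$. Set
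$$\partial_m(G^*)=\min\{|\partial_{G^*}(S)| : m\le |S|\le |V^*|-m\}.$$

**Definition 1 (Instances and learners).** Let $0<\gamma\le1/10$, and let $b,\kappa$ be positive integers. The pair $(G,I)$ is a *$(\gamma,b,\kappa)$-instance* if
$$|I|\le n/2,\qquad |\partial_G(I)|\le b,\qquad \partial_{\gamma n/2}(G^*)\ge\kappa .$$
A *learner* receives $G,\gamma,b,\kappa$ and a membership oracle for $I$. With probability at least $2/3$, it must return $\hat I$ with $|\hat I\triangle I|\le\gamma n$.

Bressan et al. use $\tilde O(b/\gamma)$ queries when $b\le\gamma^6\kappa/\operatorname{polylog}n$. Their algorithm is not told $b$ or $\kappa$, and they measure the frontier at scale $\Theta(\gamma n/\log(1/\gamma))$. Our lower bound applies to that formulation too.

For constants $a,\sigma>0$, let $\mathcal C(a,\sigma)$ be the class of instances with
$$\gamma=\kappa^{-a},\qquad b=\lceil\gamma^\sigma\kappa\rceil,\qquad n\le(\kappa/\gamma)\log^3\kappa .$$
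Since $\partial_m\le\lceil m\rceil$ in every graph, the last condition says that $G^*$ has nearly optimal expansion at scale $\gamma n$.

Our hardness assumption concerns two distributions on $k$-uniform hypergraphs over $[N]$. Put
$$s=N^\tau,\qquad p_0=N^{\alpha+1-k},\qquad p_1=s^{\beta+1-k}.$$
In the *null* model, each $k$-set is an edge independently with probability $p_0$. In the *planted* model, each vertex first joins a set $S$ independently with probability $s/N$, and the edge probability inside $S$ is raised to $p_1$.

**Conjecture 2 (Planted dense subhypergraph).** Fix $k$, $0<\beta<\alpha<k-1$ and $0<\tau<1/2$ with $p_1>p_0$. No randomized polynomial-time test distinguishes the two models with both error probabilities tending to zero.

This is the randomly planted form of the Dense versus Random conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2017). In this range, Dhawan et al. (2023, Theorem 2.2) prove that no polynomial of degree $N^{o(1)}$ even weakly separates the two models.

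**Theorem 3 (Lower bound).** Assume Conjecture 2. Let $a,\varepsilon>0$ and $0<\sigma<\min\{\frac12,\frac1{1+a}\}$. Then no polynomial-time learner for $\mathcal C(a,\sigma)$ makes $O(n^{1-\sigma-\varepsilon})$ queries. This holds even for instances with $|I|=o(n)$ and $\partial_m(G^*)\ge\kappa$ for some $m=O(\gamma n/\log^2n)$.

In particular, neither factor in $b/\gamma$ can be improved by a fixed power for all $\sigma>0$. Taking $a$ and then $\sigma$ small excludes any bound $b^{1-c}\operatorname{poly}(1/\gamma,\log n)$ with $c>0$. Taking $a$ large and $\sigma$ small excludes $\operatorname{poly}(b,\log n)/\gamma^{1-c}$.

Without a time limit, these instances need no labels. Suppose $I$ and $I'$ both satisfy Definition 1 with $b<\kappa$, and both have size at most $n/3$. The frontier of $I'\setminus I$ in $G-I$ lies in $\partial_G(I')$, and its complement there has at least $n/3$ vertices. Hence $|I'\setminus I|<\gamma n/2$, and likewise $|I\setminus I'|<\gamma n/2$. Any candidate found by exhaustive search is therefore a correct answer.

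**Auxiliary result: a matching algorithm.** The exponent $1-\sigma$ is attained by a learner that works on arbitrary graphs.

**Theorem 4 (Upper bound).** For every integer $d\ge1$ there are a constant $C$ and a polynomial-time learner with the following guarantee. On every $(\gamma,b,\kappa)$-instance with $\gamma\ge\kappa^{-d}$ and $b\le\kappa/\log^Cn$, it succeeds with probability $1-O(1/n)$ using
$$\tilde O\!\left(\frac b\gamma\Big(\frac b\kappa\Big)^{1/d}\right)+O(\log n)$$
queries. If $b^{d+1}\le\kappa/\log^Cn$, it uses only $O(\log n)$ queries.

**Corollary 5 (Optimal exponent).** Assume Conjecture 2, and let $a$ be a positive integer. For $0<\sigma<\frac1{1+a}$, polynomial-time learning of $\mathcal C(a,\sigma)$ is possible with $\tilde O(n^{1-\sigma})$ queries, and with no smaller exponent. For $\sigma>\frac1{1+a}$, it is possible with $O(\log n)$ queries.

*Proof.* Apply Theorem 3, and Theorem 4 with $d=a$. The query bound is $\tilde O(\kappa^{1-a\sigma+a-\sigma})=\tilde O((\kappa/\gamma)^{1-\sigma})$. Moreover, $b^{a+1}$ is polynomially smaller than $\kappa$ when $\sigma>\frac1{1+a}$. ∎

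For example, take $a=1$, so that about $\sqrt n$ errors are allowed. Budgets polynomially below $n^{1/4}$ cost $O(\log n)$ labels. Budgets polynomially between $n^{1/4}$ and $n^{1/2}$ cost $b^{2\pm o(1)}$ labels.

For non-integer $a$ a gap remains. In the range of Theorem 3, and up to factors $n^{o(1)}$, the answer lies between $n\gamma^{\sigma(1+1/a)}$ and $n\gamma^{\sigma(1+1/\lceil a\rceil)}$. We prove no lower bound for constant $\gamma$ or for $\sigma\ge1/2$.

## 2 Related work

**Active learning on graphs.** The closest work is Bressan et al. (2026). They suggest that their model may have an information–computation gap, but prove no lower bound under an expansion promise. Kleinberg (2000) and Feige and Mahdian (2006) use vertex samples of size proportional to $b$ to detect and find separators of size $b$. Binary search along paths is a standard way to locate a label boundary; see Dasarathy et al. (2015). Queries have also been studied in random community models, both for labels (Gadde et al., 2016) and for graph access (Huleihel et al., 2021; Basu et al., 2026).

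**Dense subhypergraphs.** Chlamtáč et al. (2017) derive hardness of small-set bipartite vertex expansion from the incidence graph of a hypergraph with a dense part. We use the same kind of graph. By enumerating oracle answers, a hardness result of that type excludes only $O(\log n)$ queries, so the main work here is to handle polynomially many adaptive queries. The last step of our reduction is a version of the caterpillar method of Bhaskara et al. (2010) and Chlamtáč et al. (2017).

**Other tools.** Our marking process is in the spirit of the hard-core construction of Impagliazzo (1995). The information inequality that follows it is familiar from direct-sum arguments (Bar-Yossef et al., 2004). The algorithm uses the vertex separators of Feige et al. (2008) and the confluent flows of Chen et al. (2007).

**Organization.** Section 3 is an informal overview. Appendix A proves Theorem 3, and Appendix B proves Theorem 4. Appendix C states the external results we use.

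**Notation.** The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the input size. Fixed exponents are taken to be rational, and the input size is assumed to be sufficiently large. Notation introduced in an appendix is local to it.

## 3 Techniques

### 3.1 Hiding many small pieces

Take a random hypergraph with about $\kappa$ vertices and $\kappa^{1+a}$ edges. A *piece* is a planted subhypergraph with about $s=\kappa^\sigma$ vertices and $s^{1+a}$ edges, just below the density at which it can be detected. We plant about $b/s$ independent pieces and pass to the incidence graph. The corrupted vertices are the planted edges.

A successful learner can be made to query an edge of almost every piece. If the first such query in each piece is no better than a random guess, it costs $1/\gamma$ labels. The total is then $b/(s\gamma)\approx n^{1-\sigma}$.

### 3.2 From one planted edge to many

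To prove this, we treat the input of the detection problem as containing one more piece, and we answer "honest" on all of its edges. The simulation is faithful until the learner first queries that piece. This yields a short list containing one planted edge.

One edge does not suffice for detection. Nor does repetition obviously help, since the learner may find the same conspicuous edge every time. Two ideas overcome this.

First, the learner has a worst-case guarantee, so we may relabel a small fraction of each piece as honest. We repeatedly relabel the edge that the learner finds first. At a random stage of this process, the first edge found is spread over a large part of the piece. The reduction never has to compute the relabeling of the unknown piece, because it answers "honest" there anyway.

Second, this spreading is an average over the background hypergraph, whereas the reduction receives only one background. We therefore dilute it with about $\log^2N$ fresh ones. The first edge found has only $O(\log N)$ bits of entropy, so it is nearly independent of the background we were given.

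Repeated simulation now retains an inverse-polylogarithmic fraction of the planted edges, but only a polynomially small fraction of all edges. This makes the piece detectable.

### 3.3 Addresses for corrupted vertices

The algorithm tries to route the vertices to a nearly honest root set with low congestion. Vertices that cannot be routed are declared corrupted, and expansion ensures that few of them are honest. The others are routed along disjoint trees.

Doing this recursively at $d+1$ levels gives each remaining corrupted vertex an *address*, made of $d+1$ frontier vertices. Few vertices share an address. By counting, a typical frontier vertex appears in addresses together with at least $s\approx(\kappa/b)^{1/d}$ others. It is therefore enough to find about $b/s$ corrupted vertices at random and to search around their addresses.

## Appendix A. The lower bound

Suppose a learner contradicts Theorem 3. We may assume $\varepsilon\le a$. We use the learner to build a test that contradicts Conjecture 2.

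### A.1 The instances

Choose $\zeta>0$ sufficiently small in terms of $a,\sigma,\varepsilon$, and set
$$1+\alpha=(1+a)(1-2\zeta),\qquad \beta=\alpha-\zeta,\qquad \tau=\frac{a\sigma}{\beta},\qquad k=\Big\lceil\frac{\alpha+3}{\zeta}\Big\rceil .$$
As $\zeta\to0$, we have $\alpha,\beta\to a$ and $\tau\to\sigma$. Thus $\tau<1/2$ and $\tau(1+\beta)<1-2\zeta$. Also
$$\tau(k-1-\beta)<(k-1)/2\le k-1-\alpha,$$
so $p_0=o(p_1)$ and Conjecture 2 applies. Let $\kappa=\lceil N^{1-2\zeta}\rceil$, with $\gamma$ and $b$ as in $\mathcal C(a,\sigma)$.

We identify a hypergraph with its edge set. A set $W\subseteq[N]$ is *small* if $|W|\le N^{1-\zeta}$. It is *dense* if it is nonempty and contains at least $|W|$ edges.

To draw a *piece* $P$, draw $S$ as in the planted model and include each $k$-subset of $S$ with probability $(p_1-p_0)/(1-p_0)$. The planted model is exactly the union of a null hypergraph and an independent piece. Put
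$$M=\mathbb E|P|=\Theta(s^{1+\beta}),\qquad t=\lceil\ln^2N\rceil,\qquad K=\lceil\kappa t^2/M\rceil,\qquad J=\lfloor M/t^2\rfloor .$$
Since $M\le\kappa$, we have $\kappa t^2\le KM\le2\kappa t^2$ and $KJ\le2\kappa$.

Call a piece *regular* if:

1. $|S|\le2s$ and $M/2\le|P|\le2M$;
2. every vertex lies in $O(s^\beta)$ edges of $P$;
3. every subset of $S$ with at least $s/t^3$ vertices is dense in $P$.

By Chernoff bounds, a piece is regular except with probability $\exp(-N^{\Omega(1)})$. For the third property, each of the at most $2^{2s}$ subsets contains $\Omega(s^{1+\beta}/t^{3k})\gg s$ edges in expectation, so a union bound applies.

A *background* is a union $F=H_1\cup\dots\cup H_t$ of independent null hypergraphs. With probability $1-o(1)$,
$$|F|=\Theta(t\kappa/\gamma)\quad\text{and}\quad F\text{ has no small dense set.}\tag{A.1}$$
Indeed, the expected number of dense sets of size $w\le N^{1-\zeta}$ is at most
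$$(Nw^ktp_0)^w\le(tN^{\alpha+2-\zeta k})^w\le(t/N)^w.$$

A *marked piece* is a pair $(P,D)$ with $D\subseteq P$ and $|D|\le J$. A *configuration* consists of a background $F$ and marked pieces $(P_i,D_i)_{i\le K}$. It defines a graph $G$ as follows. Put a clique on $[N]$. For each $k$-set in $F\cup\bigcup_iP_i$, add one vertex, named by that set and adjacent to its $k$ elements. The corrupted set is
$$I=\bigcup_i(P_i\setminus D_i).$$

A configuration is *good* if (A.1) holds and its pieces are regular and pairwise edge-disjoint. This property does not depend on the marks. For independent pieces, the expected number of shared edges is at most $K^2M^2/\binom Nk=o(1)$. So a random background and $K$ independent pieces are good with probability $1-o(1)$.

**Lemma A.1.** A good configuration defines an instance in $\mathcal C(a,\sigma)$ with $\gamma n=\Theta(t\kappa)$, $|I|=o(n)$ and $\partial_{4\kappa}(G^*)\ge\kappa$.

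*Proof.* Both $N$ and $\sum_i|P_i|=O(\kappa t^2)$ are $o(|F|)$. Hence $n=\Theta(t\kappa/\gamma)$ and $|I|=o(n)$. Since $s^\beta=N^{a\sigma}$,
$$|\partial_G(I)|\le2Ks=\tilde O(\kappa N^{-a\sigma})\le\kappa^{1-a\sigma}\le b.$$

Any $Z\subseteq[N]$ with $|Z|<\kappa$ contains fewer than $3\kappa$ honest $k$-sets. Fewer than $\kappa$ come from $F$, by (A.1), and at most $2\kappa$ are marks.

Suppose that $X\subseteq V^*$ and its complement in $V^*$ both have at least $4\kappa$ vertices, and that $|\partial_{G^*}(X)|<\kappa$. Let $Y=V^*\setminus(X\cup\partial_{G^*}(X))$. No edge joins $X$ to $Y$, so one of them avoids the clique. That side consists of at least $3\kappa$ honest $k$-sets, all contained in $\partial_{G^*}(X)\cap[N]$. This is a contradiction, so $\partial_{4\kappa}(G^*)\ge\kappa$.

Finally, $4\kappa\le\gamma n/2$, and $\partial_m$ is nondecreasing in $m$. ∎

### A.2 Finding an edge of almost every piece

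Let $q=N^{(1+\alpha)(1-\sigma-\varepsilon)+o(1)}$ bound the learner's queries on good configurations. The *explorer* runs the learner $t$ times independently, aborting any run that exceeds $q$ queries or the learner's time bound. After each run with nonempty output, it queries $Kt$ independent uniform elements of that output. Whatever answers it receives, the explorer takes polynomial time and makes at most $t(q+Kt)$ queries.

**Lemma A.2.** Uniformly over good configurations, the expected fraction of indices $i$ for which the explorer never queries $P_i\setminus D_i$ is $o(1)$.

*Proof.* Except with probability $3^{-t}$, some run returns $\hat I$ with $|\hat I\triangle I|\le\gamma n=O(KM/t)$. Then $|\hat I|\le3KM$. The sets $P_i\setminus D_i$ are disjoint and have size at least $M/3$. So all but $O(K/t)$ of them have at least $M/6$ elements in $\hat I$. The sample from $\hat I$ misses each such set with probability at most $(1-\frac1{18K})^{Kt}\le e^{-t/18}$. ∎

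### A.3 Spreading the first hit

We define random lists $\Phi_1,\dots,\Phi_J$, each consisting of $K-1$ marked pieces.

Given $\Phi_j$, a *$j$-trial* for a marked piece $(P,D)$ draws a fresh background. It then runs the explorer, with truthful answers, on the configuration formed by this background, $(P,D)$ and $\Phi_j$. Its *result* is the first queried element of $P\setminus D$, or $\bot$ if there is none.

The *marking process* for a piece $P$ starts with $D^0=\emptyset$. At step $j$, let $f_j$ be the result of a $j$-trial for $(P,D^{j-1})$. Obtain $D^j$ from $D^{j-1}$ by adding $f_j$, unless $f_j=\bot$.

To construct $\Phi_j$, draw $K-1$ fresh pieces and independently run the first $j-1$ marking steps on each. This uses only $\Phi_1,\dots,\Phi_{j-1}$, which stay fixed once drawn. The whole sequence $\Phi$ therefore takes at most $KJ^2$ trials to construct.

Now let $P$ be a piece independent of $\Phi$, and run its marking process. Choose $\mathbf j$ uniformly from $[J]$, and put $f=f_{\mathbf j}$. Let $H_1,\dots,H_t$ form the background used at step $\mathbf j$. Write $\nu$ for the law of $f$ conditional on $(\Phi,P,H_1)$.

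**Lemma A.3 (Spreading).** With probability $1-o(1)$ over $(\Phi,P,H_1)$, every $A\subseteq P$ with $|A|\le J/4$ satisfies $\nu(P\setminus A)\ge1/2$.

*Proof.* Let $\mu$ be the law of $f$ conditional only on $(\Phi,P)$. The results $f_j$ other than $\bot$ are distinct, so
$$\mu(x)\le1/J\qquad\text{for all }x\in P.\tag{A.2}$$

Conditional on $\Phi_1,\dots,\Phi_{j-1}$, the marked piece $(P,D^{j-1})$ and the members of $\Phi_j$ are independent and identically distributed. The instance is a symmetric function of them, and the configuration is good with probability $1-o(1)$. Lemma A.2 gives $\Pr[f_j=\bot]=o(1)$, uniformly in $j$. Hence
$$\mathbb E\,\mu(\bot)=o(1).\tag{A.3}$$

Conditional on $(\Phi,P)$, the hypergraphs $H_1,\dots,H_t$ are independent and play symmetric roles. Mutual information with independent variables is superadditive, so
$$t\cdot \mathrm I(f;H_1\mid\Phi,P)\le \mathrm I(f;H_1,\dots,H_t\mid\Phi,P)\le\ln(N^k+1).$$
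By the inequalities of Pinsker and Jensen,
$$\mathbb E\,d_{\mathrm{TV}}(\nu,\mu)\le\sqrt{\frac{\ln(N^k+1)}{2t}}=o(1).\tag{A.4}$$
By (A.3), (A.4) and Markov's inequality, $\mu(\bot)+d_{\mathrm{TV}}(\nu,\mu)\le1/4$ with probability $1-o(1)$. Since (A.2) gives $\mu(A)\le1/4$, the lemma follows. ∎

**Lemma A.4 (Filtering).** A randomized polynomial-time procedure maps a hypergraph $H$ to $L\subseteq H$ with $|L|\le N^{1+\beta-\varepsilon/2}$. If $H=H_1\cup P$ is planted, then $|L\cap P|\ge J/4$ with probability $1-o(1)$.

*Proof.* Construct $\Phi$ once, and repeat the following $J$ times.

1. Draw a uniform $j\in[J]$ and fresh null hypergraphs $H_2,\dots,H_t$.
2. Build the graph $G$ from $H$, $H_2,\dots,H_t$ and the pieces in $\Phi_j$.
3. Run the explorer, answering "corrupted" exactly on the unmarked edges of the pieces in $\Phi_j$.

Let $L$ consist of all queried edges of $H$. For small $\zeta$, using $\varepsilon\le a$,
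$$|L|\le Jt(q+Kt)\le Mq+\tilde O(\kappa)\le N^{1+a-\varepsilon+O(\zeta)}+N\le N^{1+\beta-\varepsilon/2}.$$
The constant in $O(\zeta)$ does not depend on $k$.

Suppose $H=H_1\cup P$, and condition on $(\Phi,P,H_1)$. For the analysis only, give each repetition its own independent sample of $D^{j-1}$ from the marking process of $P$. The repetition uses the same graph as the $j$-trial for $(P,D^{j-1})$ with background $H_1\cup\dots\cup H_t$. The two oracles differ only on $P\setminus D^{j-1}$. With the same coins, the two executions therefore make the same queries up to and including the first query to that set.

Consequently, $L$ contains every value other than $\bot$ among $J$ independent samples from $\nu$. On the event of Lemma A.3, each sample gives a new edge with probability at least $1/2$, until $J/4$ edges have been collected. Since $J=N^{\Omega(1)}$, a Chernoff bound finishes the proof. ∎

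### A.4 Detecting the piece after filtering

**Lemma A.5.** Fix $0<\lambda<\beta$, and suppose $\zeta\le\min\{\frac12,\frac{\beta-\lambda}{4\lambda+10}\}$. Given a $k$-uniform hypergraph $L$ on $[N]$ of maximum degree at most $N^\lambda$, one can compute in polynomial time a family of small sets with the following property. If a set $S$ with $|S|\le2s$ contains at least $s^{1+\beta-o(1)}$ edges of $L$, then some member of the family has a dense subset.

*Proof.* Among the edges inside $S$, repeatedly delete all edges at a vertex whose degree is positive but less than a $1/(4s)$ fraction of the original edge count. At least half of the edges survive. Call the surviving set $P'$. Every vertex it covers has degree at least $s^{\beta-o(1)}$ in it.

Say that $R\subseteq L$ has *type* $(y,z)$ if $|R|\le N^{y+o(1)}$ and $|R\cap P'|\ge s^{z-o(1)}$. Start from $R=L$, which has type $(1+\lambda,1+\beta)$. Apply the following steps, adding each small set $W$ encountered to the family.

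*Narrowing, used when $y>1-2\zeta$.* We check below that $z>1$ in this case. Let $W$ be the set of vertices lying in at least $k|R|/N^{1-\zeta}$ edges of $R$. This set is small. If at least half of $R\cap P'$ lies inside $W$, then $W\cap S$ is dense, since $z>1$. Otherwise some $v\in S\setminus W$ lies in at least $s^{z-1-o(1)}$ edges of $R\cap P'$. Keep only the edges of $R$ through $v$. The new type is $(y-1+\zeta,\,z-1)$.

*Widening, used when $y\le1-2\zeta$.* Let $W$ be the set of vertices covered by $R$, which is small. If $R\cap P'$ covers at most $|R\cap P'|$ vertices, they form a dense subset of $W$. Otherwise replace $R$ by all edges of $L$ that meet $W$. By the degree bounds on $L$ and $P'$, the new type is $(y+\lambda,\,z+\beta)$.

Let $g=\beta-\lambda$. Throughout, $-\zeta\le y\le1+\lambda$, so there are at most $2\lambda+3$ consecutive narrowings. Together they reduce $z-y$ by at most $g/2-2\zeta$. Initially $z-y=g$, and each widening adds $g$. Hence $z-y>2\zeta$ at all times, which gives $z>1$ at every narrowing. Moreover, $z-y\ge ig/2$ after $i$ widenings.

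Since $|P'|\le(2s)^k$, a type with $z>k$ is impossible. A dense subset is thus found within a constant number of steps. The sequence of types does not depend on $S$, so the algorithm can follow it, trying every $v\notin W$ at each narrowing. ∎

### A.5 Proof of Theorem 3

Given $H$, compute $L$ by Lemma A.4. Put $\lambda=\beta-\varepsilon/4$, and let $W_0$ be the set of vertices of degree greater than $N^\lambda$ in $L$. Then $|W_0|\le kN^{1-\varepsilon/4}$, so $W_0$ is small. Delete the edges of $L$ that meet $W_0$, and apply Lemma A.5. Its condition on $\zeta$ holds by our choice of $\zeta$.

Answer "planted" if $W_0$ or a member of the resulting family has a subset that is dense in $H$. By Fact C.3, this test takes polynomial time.

A null hypergraph has no small dense set with probability $1-o(1)$, by (A.1). In that case the test answers correctly.

In the planted case, with probability $1-o(1)$ the piece is regular and $|L\cap P|\ge J/4$. If $|W_0\cap S|\ge s/t^3$, this intersection is dense. Otherwise only $O(s^{1+\beta}/t^3)=o(J)$ edges of $P$ meet $W_0$. Then $s^{1+\beta-o(1)}$ edges inside $S$ survive the deletion, and Lemma A.5 supplies a dense subset.

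Both error probabilities tend to zero, contradicting Conjecture 2. The learner's guarantee was used only on the instances of Lemma A.1, which have the additional properties stated in the theorem. ∎

## Appendix B. The algorithm

Put
$$m=\gamma n/2,\qquad \bar b=b\lceil\log^2n\rceil,\qquad \Lambda=12(1+\ln n).$$
We take $C$ large enough that $\kappa\ge32(d+1)\Lambda^{d+1}\bar b$. Since $2\le\kappa\le\lceil m\rceil$, we have $m>1$. Also $m\le n/20$.

### B.1 A nearly honest root set

**Lemma B.1.** If $Z\subseteq V$ and $|Z|<\kappa$, then $G^*-Z$ has a component $C_Z$ with more than $|V^*|-m\ge0.45n$ vertices.

*Proof.* A union of components has its frontier in $Z$, so its size cannot lie in $[m,|V^*|-m]$. If the claim failed, every component would have fewer than $m$ vertices. Since $|Z|<m$ and $|V^*|\ge10m$, some union would then have size in $[m,2m)$, a contradiction. ∎

**Lemma B.2.** Using $O(\log n)$ queries and polynomial time, one can find $T\subseteq V$ such that, with probability $1-O(1/n)$:

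1. $T$ meets $C_Z$ whenever $|Z|<\kappa$;
2. the set $B=\partial_G(I)\cup(T\cap I)$ has size at most $\bar b$.

*Proof.* Start with the single block $V$. Apply Fact C.1 to each block with more than $n/3$ vertices. If it returns a cut $(A,Z,A')$ of ratio less than $\kappa/(2n)$, delete $Z$ and replace the block by $A$ and $A'$. Continue until no block splits.

Charge each $|Z|$ evenly to the smaller of $A\cup Z$ and $A'\cup Z$. A charged vertex is either deleted or has its block at least halved, so it is charged at most twice. Fewer than $\kappa$ vertices are deleted in total.

By Lemma B.1, one final block $W$ contains more than $0.45n$ honest vertices. Every other block contains fewer than $n/20$. At most two blocks have size above $n/3$, so $O(\log n)$ random labels identify $W$.

If $W$ meets $I$, the separator $W\cap\partial_G(I)$ gives a cut of $G[W]$ of ratio $O(b/|W\cap I|)$. Since $W$ was not split,
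$$|W\cap I|=O\big(bn\sqrt{\log n}/\kappa\big)\le n/20 .$$
Thus every $C_Z$ contains at least three quarters of $W$.

Let $T$ consist of $\lceil\kappa\log_2n\rceil$ independent uniform samples from $W$. It misses a fixed $C_Z$ with probability at most $n^{-2\kappa}$, and there are at most $n^\kappa$ choices of $Z$. This proves the first property. The second follows from $\mathbb E|T\cap I|=O(b\log^{3/2}n)$ and a Chernoff bound. ∎

Fix such a $T$. Every path from $I$ to $T$ meets $B$. Let $\rho(X)$ be the maximum number of vertex-disjoint paths from $X$ to $T$, allowing single-vertex paths. By Menger's theorem, $\rho(X)$ is also the minimum size of a set meeting all such paths. It is the rank function of a gammoid, and hence monotone and submodular. We have
$$\rho(I)\le\bar b,\qquad\quad \rho(X)\ge\kappa\quad\text{if }X\subseteq V^*\text{ and }|X|\ge m.\tag{B.1}$$
The second inequality holds because $X$ and $T$ both meet $C_Z$ whenever $|Z|<\kappa$.

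### B.2 Splitting a set into cells

The learner maintains a set $U$, initially empty, which will be its output. Only the following procedure changes $U$.

**Lemma B.3.** There is a polynomial-time procedure $\mathrm{Split}(X)$, for $X\subseteq V\setminus U$, that makes no queries. It moves some vertices of $X$ to $U$ and covers the rest by vertex-disjoint trees of $G$ rooted in $T$. Each tree contains at most $\Lambda\max\{m,|X|\}/\kappa$ of the remaining vertices of $X$. After any sequence of calls, $|U\setminus I|<m$.

*Proof.* Let $u=4m/\kappa$. Divide $X$ into at most $3\max\{m,|X|\}/m$ batches of size at most $m$. For each batch $Y$, use a minimum cut computation to find $Y'\subseteq Y$ maximizing $|Y'|-u\rho(Y')$. Move $Y'$ to $U$.

By maximality and subadditivity, every $A\subseteq Y\setminus Y'$ satisfies $|A|\le u\rho(A)$. By the max-flow min-cut theorem, every vertex of $Y\setminus Y'$ can then simultaneously send one unit to $T$, with vertex congestion at most $u$. Summing over batches gives congestion at most $12\max\{m,|X|\}/\kappa$. Fact C.2 yields the trees.

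We prove by induction over batches that
$$|U\setminus I|<m\qquad\text{and}\qquad\rho(U\cup I)\le\bar b+|U\setminus I|/u.$$
Both hold initially. Since $Y'$ is disjoint from the old $U$, submodularity and the maximality of $Y'$ give
$$\rho(U\cup I\cup Y')-\rho(U\cup I)\le\rho(Y')-\rho(Y'\cap I)\le|Y'\setminus I|/u.$$
This preserves the second invariant. After the move, $|U\setminus I|<2m$, and therefore
$$\rho(U\setminus I)\le\rho(U\cup I)<\bar b+\kappa/2\le\kappa.$$
Now (B.1) restores the first invariant. ∎

The remaining vertices of $X$ in one tree form a *cell*. A tree that meets $I$ also meets $B$. Hence at most $\bar b$ cells from any one call meet $I$.

### B.3 Addresses

For $i=0,\dots,d$, put $n_i=\max\{m,\,n(\Lambda/\kappa)^i\}$. At level $i$ we keep at most $3n/n_i$ disjoint *bins*, each of size at most $n_i$. Level $0$ has the single bin $V\setminus U$.

At each level, call Split on every bin. The resulting cells have size at most $\Lambda n_i/\kappa$. For $i<d$ this is at most $n_{i+1}$, so we can pack whole cells into the bins of the next level. First-fit packing leaves at most one bin at most half full, which gives the required number of bins.

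Let $X=V\setminus U$ after level $d$. At each level, every $v\in X$ belongs to one cell, and so has an associated tree.

For $v\in I\cap X$, define $p_i(v)\in B$ as follows. If the root of its level-$i$ tree is corrupted, take the root. Otherwise, run deterministic binary search on the tree path from $v$ to the root, find two adjacent vertices with different labels, and take the honest one. The *address* $(p_0(v),\dots,p_d(v))$ costs $O(\log n)$ queries.

Let $R_i(p)$ be the set of vertices in $X$ whose level-$i$ tree contains $p$. Computing it needs no queries.

**Lemma B.4.** Every $R_i(p)$ has size at most $3\Lambda n/\kappa$. At most $w=2\Lambda^{d+1}m/\kappa$ vertices share an address.

*Proof.* The vertex $p$ lies in at most one tree per bin. Multiplying the number of bins by the cell size gives the first claim.

Two vertices in the same level-$i$ bin with the same $p_i$ lie in the same cell, and hence in the same bin at the next level. By induction, vertices with equal addresses share a level-$d$ cell. Since $\kappa^{-d}\le\gamma$, we have $n_d\le2\Lambda^dm$, so that cell has size at most $w$. ∎

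Define
$$s=\Big(\frac{m}{16(d+1)\bar bw}\Big)^{1/d}=\Big(\frac{\kappa}{32(d+1)\Lambda^{d+1}\bar b}\Big)^{1/d}.$$
Then $1\le s\le\kappa/\bar b$ and $s=\tilde\Omega((\kappa/b)^{1/d})$.

Given $\theta\ge m$, put $h=\theta/(4(d+1)\bar b)$, so that $h\ge4ws^d$. For the analysis, define a *core* $I'\subseteq I\cap X$ by peeling. Whenever a value of some coordinate $p_i$ is taken by at least one but fewer than $h$ remaining vertices, discard those vertices. At most $(d+1)\bar bh=\theta/4$ vertices are discarded. Every coordinate value that occurs in $I'$ occurs there at least $h$ times.

### B.4 Halving the corrupted set

**Lemma B.5.** Suppose $s\le\bar b$, $\theta\ge m$ and $|I\setminus U|\le2\theta$. In polynomial time and with $\tilde O(b/(\gamma s))$ queries, one can reach $|I\setminus U|\le\theta$ with probability $1-O(n^{-2})$.

*Proof.* A *$z$-sample* of a set includes each element independently with probability $\min\{1,5\ln n/z\}$. It meets any fixed subset of size at least $z$, except with probability $n^{-5}$. Build the structure of Section B.3, and proceed in three steps.

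*Step 1: seeds.* Query an $sh$-sample of $X$, and compute the addresses of the corrupted vertices found. Let $R$ be the union of the sets $R_i(p_i(v))$ over these vertices $v$ and all levels $i$.

*Step 2: locating the core.* Independently draw a $w$-sample $Y$ of $X$, and query only $Y\cap R$. Let $X_1$ consist of the vertices of $X$ whose level-$0$ cell contains a corrupted vertex found in this step. Then $|X_1|\le\bar b\Lambda n/\kappa$.

We claim that $I'\subseteq X_1$ with probability $1-O(n^{-3})$. Fix a value $p$ taken by $p_0$ on $I'$. At least $h\ge4ws^d$ core vertices have this value, and each address accounts for at most $w$ of them. Greedily grouping whole address classes gives at least $s^d$ disjoint groups, each of size in $[w,2w)$. Except with probability $n^{-4}$, the set $Y$ meets every group.

On this event, $Y\cap I'$ has at least $s^d$ distinct addresses beginning with $p$. Among these addresses, some coordinate $i\in\{1,\dots,d\}$ takes at least $s$ values. At least $sh$ core vertices have one of these values in coordinate $i$. Conditional on $Y$, Step 1 samples one of them except with probability $n^{-5}$. Then $R$ contains a vertex of $Y\cap I'$ whose address begins with $p$, and its cell is selected. A union bound over $p$ proves the claim.

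*Step 3: shrinking.* Put $\ell=\lceil\log_2n\rceil+2$ and $h'=m/(4\bar b\ell)$. For $j=1,2,\dots$, while $|X_j|>m/4$, call $\mathrm{Split}(X_j)$ and query an $h'$-sample of $X_j\setminus U$. Let $X_{j+1}$ be the union of the cells in which a corrupted vertex is found. Then
$$|X_{j+1}|\le\frac{\bar b\Lambda}{\kappa}\max\{m,|X_j|\}\le\frac{|X_j|}{2},$$
so there are at most $\ell$ rounds. Except with probability $O(n^{-3})$, every cell with at least $h'$ corrupted vertices is retained. The discarded cells then contain at most $\ell\bar bh'=m/4$ corrupted vertices in total.

A corrupted vertex still outside $U$ lies outside the core, in a discarded cell, or in the last $X_j$. There are at most $\theta/4+m/4+m/4\le\theta$ such vertices.

It remains to count queries. Since $\bar b/s\ge1$, Chernoff bounds give the following with probability $1-O(n^{-2})$.

- Step 1 samples $\tilde O(n/(sh))=\tilde O(b/(\gamma s))$ vertices. Of these, $\tilde O(\theta/(sh))=\tilde O(b/s)$ are corrupted, and each costs $O(\log n)$ further queries.
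- By Lemma B.4, $|R|=\tilde O(bn/(s\kappa))$. Since $w\ge\gamma n/\kappa$, Step 2 makes $\tilde O(b/(\gamma s))$ queries.
- Step 3 makes $\tilde O(1+|X_1|/h')=\tilde O(1+b^2/(\gamma\kappa))=\tilde O(b/(\gamma s))$ queries.

We abort if these bounds are exceeded. ∎

### B.5 Proof of Theorem 4

Compute $T$ by Lemma B.2.

If $s>\bar b$, build the structure of Section B.3 once and return $U$. This needs no further queries. Consider the core for $\theta=m$. If it were nonempty, it would have at least $h/w\ge4s^d>\bar b^d$ distinct addresses with a common first coordinate. This is impossible, because all coordinates lie in $B$. Hence $|I\setminus U|\le m/4$. For large enough $C$, this case includes all instances with $b^{d+1}\le\kappa/\log^Cn$.

If $s\le\bar b$, apply Lemma B.5 with $\theta=2^jm$ for $j=\lceil\log_2(n/m)\rceil,\dots,0$, and return $U$. With probability $1-O(1/n)$, this ends with $|I\setminus U|\le m$. The number of further queries is
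$$\tilde O\Big(\frac b{\gamma s}\Big)=\tilde O\Big(\frac b\gamma\Big(\frac b\kappa\Big)^{1/d}\Big).$$

In both cases Lemma B.3 gives $|U\setminus I|<m$. Thus $|U\triangle I|\le2m=\gamma n$. ∎

## Appendix C. Background

A *vertex cut* is a partition $(A,Z,A')$ of the vertices with no edge between $A$ and $A'$. Its *ratio* is $|Z|/\min\{|A\cup Z|,|A'\cup Z|\}$.

**Fact C.1 (Feige et al., 2008).** In randomized polynomial time, one can find a vertex cut whose ratio is within a factor $O(\sqrt{\log n})$ of the minimum.

Their objective has the product of the two sizes in the denominator, which changes the approximation factor by at most $2$. Repetition makes the failure probability at most $n^{-3}$.

**Fact C.2 (Chen et al., 2007).** Suppose nonnegative vertex demands in a directed graph can be routed fractionally to a set $T$ of sinks, with at most $c$ units passing through each vertex, including its own demand. Then one can find in polynomial time vertex-disjoint trees rooted in $T$ that cover all vertices of positive demand, each of total demand at most $c(1+\ln|T|)$.

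**Fact C.3 (Chlamtáč et al., 2017, Lemma 2.1).** In polynomial time, one can find a nonempty set of edges of a hypergraph that minimizes the ratio of covered vertices to edges. In particular, one can decide whether a given vertex set has a dense subset.
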